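# Closing the Loop with a Wrong Model: The Price of Robust State Estimation for Feedback Optimization of Linearized Radial Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online feedback optimization is valued for tolerating errors in the grid model. When it is fed by a state estimate, the model enters the feedback path and this tolerance can be lost. We ask how much accuracy, or how many sensors, it costs to get it back. We consider linearized single-phase radial feeders whose inverters measure their own voltage. First, we show that discarding the pseudo-measurements at the metered buses keeps the estimator from amplifying reactance errors. Then we determine the price, for independent forecast errors and noise-free sensors. With $m\ge k$ well-placed sensors besides those of the inverters, the nominal worst-bus variance of this estimator is at most $1+O\big(k/(m+1-k)\big)$ times that of the best estimator using any $k$ linear measurements. For $m=2k-1$ the factor is at most $8$. The constants do not depend on the feeder. The order is optimal: no linear estimator with a fixed positive robustness margin improves it on all feeders.

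## I. Introduction

Online feedback optimization steers the inverters of a distribution grid by inserting measured voltages into the iterations of an optimization algorithm [2], [3]. It needs little model information, which matters because line impedances are often poorly known. Its tolerance to model errors has been observed in experiments [4], and can be certified when every penalized voltage is measured [5].

Most feeders have far fewer sensors than buses. Picallo, Bolognani and Dörfler [1] therefore drive the controller with a State Estimation (SE), in which a Kalman filter merges the sensors with load forecasts, called pseudo-measurements. Their stability proof uses the separation principle, and hence an exact model. The extension [6] uses a known nonlinear model. The analysis of a static SE in [7] assumes a uniform bound on the effect of the model error, and gives convergence to a neighbourhood of the optimum. The scheme in [8] learns the sensitivities, but requires persistent excitation and measurements of all controlled outputs. Estimation and measurement selection with few sensors are studied as open-loop problems in [9], [10].

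However, an optimal estimator can remove the stability margins of a state feedback [11]. The classical remedy detunes the filter with fictitious noise [12], which gives up accuracy. In a distribution grid, accuracy is the reason for installing the estimator. This raises a question that, to our knowledge, has not been asked: *how many sensors does a robust estimator need to match an optimal estimator with $k$ sensors?*

We answer it for linearized single-phase radial feeders with metered inverters. The estimator is the filter of [1] with the pseudo-measurements at the metered buses removed. It does not amplify reactance errors, whatever their size (Theorem 1). Our main result concerns its accuracy, for independent forecast errors and noise-free sensors. With $m\ge k$ further sensors, robustness multiplies the nominal worst-bus variance by

$$1+\Theta\Big(\frac{k}{m+1-k}\Big)$$

in the worst case over feeders. The upper bound holds against any $k$ linear measurements (Theorem 2). The lower bound holds for every linear estimator with a fixed positive margin (Theorem 3).

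The same ratio appears in the column selection bound of Guruswami and Sinop [13]. That bound controls the sum of the squared errors, and allows arbitrary reconstruction weights. Voltage limits require a bound at every bus, and robustness restricts the weights. Under these two requirements the radial structure becomes essential to our bound (Remark 2).

Section II sets up the model, Section III states the results, and Section IV works out an example. The proofs are in the appendices.

## II. Preliminaries

### A. Distribution Grid Model

The feeder is a tree with buses $\mathcal V=\{1,\dots,N\}$, rooted at the point of common coupling (PCC), labelled $0$. Line $\ell$ has reactance $x_\ell>0$, and $\mathrm{path}(i)$ is the set of lines between $0$ and $i$. The *branching point* of two buses is the last node shared by their paths.

Inverters at the buses $\mathcal C\subseteq\mathcal V$ inject reactive powers $u$. In the linearized model [14], the deviations of the voltage magnitudes from the PCC are

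$$V=Bu+Xd,\qquad X_{ij}=\sum_{\ell\in \mathrm{path}(i)\cap \mathrm{path}(j)}x_\ell,\qquad B=X_{\cdot\,\mathcal C}.\tag{1}$$

The vector $d$ collects the uncontrolled injections. If the lines have a common $R/X$ ratio, $d_i$ is the reactive injection at bus $i$ plus this ratio times the active one. The inverse $L=X^{-1}$ is the Laplacian with weights $1/x_\ell$, without the row and column of the PCC.

The operator knows the topology, but uses reactances $\hat x_\ell>0$, with corresponding matrices $\hat X,\hat B,\hat L$. Sets used as subscripts select rows, and a second subscript selects columns. Norms are Euclidean.

### B. Online Feedback Optimization

The aim is to minimize $f(u)+g(V)$ over $u\in\mathcal F$. As in [1], the controller takes projected gradient steps using an estimate $\hat V_t$:

$$u_{t+1}=\Pi_{\mathcal F}\big[u_t-\epsilon\big(\nabla f(u_t)+\hat B^T\nabla g(\hat V_t)\big)\big].\tag{2}$$

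**Assumption 1.** The set $\mathcal F$ is nonempty, closed and convex. The function $f$ is $\eta$-strongly convex with a Lipschitz gradient. The function $g$ is convex with an $L_g$-Lipschitz gradient.

The standard example is the *voltage penalty* $g(V)=\frac\rho2\sum_i\mathrm{dist}(V_i,[V_{\min},V_{\max}])^2$, with $V_{\min}<V_{\max}$. The *full-state loop* is (2) with $\hat V_t=V_t$.

### C. Measurements and State Estimation

Sensors at the buses $\mathcal M$ return $y_t=(V_t)_{\mathcal M}+\omega_t$, where $\omega_t$ is noise. Given a forecast $\bar d$, the model predicts $\bar V_t=\hat Bu_t+\hat X\bar d$. We consider the linear estimators

$$\hat V_t=\bar V_t+e_t,\qquad e_t=\Phi e_{t-1}+(I-\Phi)\,\Gamma\big(y_t-(\bar V_t)_{\mathcal M}\big),\tag{3}$$

where $\Phi$ is Schur stable and $\Gamma$ is arbitrary. The matrix $\Gamma$ spreads the sensor residuals over the feeder in steady state. A static SE has $\Phi=0$.

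The stationary Kalman filter of [1] has this form. Suppose that the forecasts at the buses $\mathcal P$ serve as pseudo-measurements, and write $\hat V_t=\hat Bu_t+\hat X\hat d_t$. The filter becomes

$$\hat d_t=\hat d_{t-1}+K(\tilde y_t-H\hat d_{t-1}),\qquad H=\begin{bmatrix}\hat X_{\mathcal M}\\ I_{\mathcal P}\end{bmatrix},\quad \tilde y_t=\begin{bmatrix}y_t-\hat B_{\mathcal M}u_t\\ \bar d_{\mathcal P}\end{bmatrix}.$$

Let $H$ have full column rank, and let the measurement and process covariances $\Sigma_y,\Sigma_l$ be positive definite. With $P\succ0$ the stationary error covariance, $K=PH^T\Sigma_y^{-1}$, and $I-KH=P(P+\Sigma_l)^{-1}$ is Schur stable. Moreover $K=KHJ$, where $J=(H^T\Sigma_y^{-1}H)^{-1}H^T\Sigma_y^{-1}$ is the weighted least squares (WLS) map. Hence (3) holds with $\Phi=\hat X(I-KH)\hat X^{-1}$, and $\Gamma$ consists of the sensor columns of $\hat XJ$.

### D. Estimation Accuracy

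**Assumption 2.** The forecast errors $d_i-\bar d_i$ are constant in time, independent and Gaussian, with zero mean and standard deviations $\sigma_i\ge0$.

In [1] these errors are redrawn at every step. We keep them fixed, since reading a forecast again does not improve it.

The *worst-bus variance* of an estimator is $\max_j\mathrm{Var}(\hat V_j-V_j)$ in steady state, for $x=\hat x$ and noise-free sensors. Our benchmark may measure any $k$ linear functions of the loads, such as voltages, line flows or injections. With $r_j=(\hat X_{ji}\sigma_i)_{i\in\mathcal V}$, Gaussian conditioning shows that the smallest worst-bus variance it can reach is

$$\theta_k^*=\min_{\dim W\le k}\ \max_j\ \mathrm{dist}(r_j,W)^2,\tag{4}$$

where $W$ ranges over the subspaces of $\mathbb R^N$.

## III. Robust State Estimation for Feedback Optimization

### A. Effective Sensitivity

In steady state, the estimate responds to the set-points through

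$$E=\hat B+\Gamma(B-\hat B)_{\mathcal M}.\tag{5}$$

Fix a reference load $d$, and let $V^\circ=\hat X\bar d+\Gamma(Xd-\hat X\bar d)_{\mathcal M}$. Collect the noise and any load variations in $n_t=\Gamma(X_{\mathcal M}(d_t-d)+\omega_t)$. Substituting (1) into (3) gives

$$\begin{aligned}\hat V_t&=Eu_t+V^\circ+w_t,\\ w_{t+1}&=\Phi\big(w_t-(E-\hat B)(u_{t+1}-u_t)\big)+(I-\Phi)n_{t+1}.\end{aligned}\tag{6}$$

The following lemma links $E$ to stability. Its first part adds the filter dynamics to the monotonicity argument of [5].

**Lemma 1.** Let Assumption 1 hold.

1. Suppose that $F(u)=\nabla f(u)+\hat B^T\nabla g(Eu+V^\circ)$ is strongly monotone. Then the loop is *stable for small steps*: for $n_t\equiv0$ it has a unique equilibrium $u^\circ$, and for every sufficiently small $\epsilon>0$ there are $c_0>0$ and $\lambda\in(0,1)$ such that
$$\|u_t-u^\circ\|^2+\|w_t\|^2\le c_0\lambda^t\big(\|u_0-u^\circ\|^2+\|w_0\|^2\big)+c_0\sum_{s=1}^t\lambda^{t-s}\|n_s\|^2 .$$
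2. Suppose that $E_{jc}<0<\hat B_{jc}$ for a bus $j$ and an inverter $c$. Let $u_c\in[-1,1]$ and fix the other inverters at $0$. Take $f(u)=\|u\|^2/2$ and the voltage penalty with $\rho\hat B_{jc}|E_{jc}|>1$. Then, for some loads and forecasts, the true optimum is an equilibrium that is unstable for every $\epsilon>0$ and every $\Phi$.

Accordingly, we say that an estimator has *margin* $\delta\in(0,1)$ if

$$E_{jc}\hat B_{jc}\ge0\ \text{ for all } j,c,\quad\text{whenever } |x_\ell/\hat x_\ell-1|\le\delta\ \text{ for all }\ell .$$

This only asks that injecting reactive power does not appear to lower a voltage that it raises. By Lemma 1, no choice of step size or filter speed can replace it.

### B. Recovering the Robustness

We keep the filter of [1] and set $\mathcal P=\mathcal V\setminus\mathcal M$. In the spirit of [12], this assigns an infinite variance to the forecasts at the metered buses. Then $H$ is square and invertible, and for all covariances

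$$\Gamma=\Gamma_h:=\hat X_{\cdot\mathcal M}\hat X_{\mathcal M\mathcal M}^{-1}.\tag{7}$$

We call this the *harmonic estimator*, since it interpolates the residuals by a function that is harmonic at the unmetered buses. We denote its worst-bus variance by $\theta_h(\mathcal M)$. A *section* is a connected component of $\mathcal V\setminus\mathcal M$.

**Theorem 1.** Let Assumption 1 hold, let $\mathcal C\subseteq\mathcal M$, and let $0<\kappa_-\le x_\ell/\hat x_\ell\le\kappa_+$ for all $\ell$. The harmonic estimator has the following properties.

1. Entrywise, $\kappa_-\hat B\le E\le\kappa_+\hat B$. In particular, it has every margin $\delta<1$. For every $\Phi$, the loop is stable for small steps in each of these cases:
   - all lines have the same relative error, of any size;
   - there is one inverter and $g$ is separable, with arbitrary line errors;
   - the relative errors are at most $\delta$, where $\delta^2L_g\|\hat B\|^2<4\eta$.
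2. Suppose that $\mathcal M\cup\{0\}$ contains the branching point of any two metered buses. Then $E$ is the sensitivity matrix of a feeder with the same topology and with reactances $\tilde x_\ell\in[\kappa_-\hat x_\ell,\kappa_+\hat x_\ell]$. For $\Phi=0$ and $n_t\equiv0$, the set-points are those of the full-state loop on that feeder, under suitable constant loads.
3. For given $u$ and $d$, the reactance errors change the steady-state estimation error at an unmetered bus by at most $\sum_\ell|x_\ell-\hat x_\ell||\phi_\ell|$. The sum runs over the lines touching its section, and $\phi_\ell$ is the net injection below line $\ell$.

By the second statement, any convergence guarantee for the full-state loop that covers all loads and all reactances in the given range also holds with the static harmonic estimator, at the same step size.

### C. The Price of Robustness

The harmonic estimator uses each sensor only in the adjacent sections, whereas WLS extracts information from it about the whole feeder. Nevertheless, a constant factor in the number of sensors nearly closes the gap. For integers $m\ge k\ge1$, let

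$$\tau=\frac{k}{m+1-k}.$$

**Theorem 2.** There is an absolute constant $C$ with the following property. Under Assumption 2, every radial feeder (1) has a set $\mathcal M_0$ of at most $m$ buses such that, for all $\mathcal M\supseteq\mathcal M_0$,

$$\theta_h(\mathcal M)\le\min\{4(1+\tau),\ 1+C\tau\}\ \theta_k^*.\tag{8}$$

Thus $m+|\mathcal C|$ sensors give (8) together with statements 1 and 3 of Theorem 1. Adding the branching points gives statement 2 as well, with at most $2(m+|\mathcal C|)$ sensors.

The sensors are placed by one sweep from the leaves to the PCC, which takes a target variance as its input. Any target at least as large as the right side of (8) is met with at most $m$ sensors, so $\theta_k^*$ need not be computed. Our proof gives a large value of $C$, about $1.4\cdot10^5$. The first term in (8) is therefore the useful one at practical sizes, and the second identifies the rate.

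**Theorem 3.** For all $m\ge k\ge1$ and $\delta\in(0,1)$, there is a radial feeder satisfying Assumption 2 on which both of the following hold.

1. The minimum-variance (WLS) estimate from the forecasts and $k$ noise-free voltage sensors has a worst-bus variance $\theta>0$.
2. Every estimator (3) with margin $\delta$, using sensors at the inverters and at no more than $m$ other buses, has a worst-bus variance of at least $(1+\tau/2)\,\theta$.

Since $\theta\ge\theta_k^*$, the two theorems match up to the constant in front of $\tau$. In the worst case, robustness costs a factor of order $k$ when $m=k$, a constant factor when $m=2k$, and a relative excess of order $k/m$ when $m\gg k$. This order does not depend on $\delta$: tolerating errors of one percent is as expensive as tolerating all of them.

**Remark 1.** The rows of $\Gamma_h$ are nonnegative and sum to at most one. Independent sensor noise with variance at most $\sigma_y^2$ therefore adds at most $\sigma_y^2$ to the variance of the static harmonic estimate. Noise cannot help the benchmark. Theorem 3, in contrast, relies on accurate sensors.

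**Remark 2.** Consider a meshed grid with $\hat X=\hat L^{-1}$ and $\nu$ independent loops. The first bound in (8) still holds with $m+\nu$ sensors: meter at most $\nu$ buses so that the others form a forest, and apply the proof to this forest.

Some dependence on the topology is necessary. On the complete graph with unit reactances and $\sigma_i=1$, we have $\hat X=(I+\mathbf 1\mathbf 1^T)/(N+1)$, so $\theta_1^*\le(N+1)^{-2}$. With any $m$ sensors, the error matrix $\hat X-\Gamma_h\hat X_{\mathcal M}$ equals $\big(I+\mathbf 1\mathbf 1^T/(m+1)\big)/(N+1)$ on the unmetered buses. Hence $\theta_h/\theta_1^*\ge(N-m)/(m+1)^2$, which is unbounded in $N$.

## IV. Test Case

We illustrate the results on a feeder where all quantities are available in closed form.

### A. Settings

The feeder is a chain of identical lines, so $\hat X_{ij}=\hat x\min(i,j)$, with identical forecasts and $\sigma_i=\sigma$.

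- There are $N=20$ buses, and a metered inverter at bus 1.
- The forecast voltage drop at bus 20 is 6%, and $\sigma$ is half of the forecast load. Thus $\hat x\sigma=0.06/420$.
- The sensor noise has a standard deviation of 0.05%, which equals $3.5\,\hat x\sigma$.

### B. Results

With all pseudo-measurements, WLS gives $\Gamma_j=j(41-j)/64.5$, and (5) becomes $E_j=\hat x+\Gamma_j(x_1-\hat x)$. The largest margin is $1/\Gamma_{20}\approx15\%$. If the first line has 20% less reactance than modelled, then $E_{20}\approx-0.30\,\hat x$. The sensor sees a smaller voltage rise than predicted, and the estimator explains it by additional load along the feeder.

The table compares the estimators in their static form, including the sensor noise.

| Estimator | Metered buses | Margin | Worst-bus standard deviation |
|---|---|---|---|
| WLS | 1 | 15% | 0.55% |
| Harmonic | 1 | any | 0.71% |
| Harmonic | 1, 15 | any | 0.12% |

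For long chains, (8) is conservative. The matrix $(\min(i,j))$ has eigenvalues $\lambda_i=\frac14\sin^{-2}\frac{(2i-1)\pi}{4N+2}$. Averaging over the buses in (4) gives $\theta_k^*\ge\frac{(\hat x\sigma)^2}{N}\sum_{i>k}\lambda_i^2$. Let $N\to\infty$, and use $(\hat x\sigma)^2N^3$ as the unit. The limit of this lower bound is at least $1/\big(3\pi^4(k+\frac12)^3\big)$, while $m$ equally spaced sensors, the last at bus $N$, give $\theta_h\to1/(48m^3)$. Since $3\pi^4<384$, the harmonic estimator with $2k+1$ noise-free sensors beats every estimator with $k$ measurements on a sufficiently long chain.

## V. Conclusions

On linearized radial feeders with metered inverters, removing the pseudo-measurements at the metered buses prevents the SE from amplifying reactance errors. For independent forecast errors and noise-free sensors, the accuracy lost in this way is bounded independently of the feeder. Its dependence on the number of sensors has the best order possible for a linear estimator with a positive margin.

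The best constant in (8) remains open. So do the cases of correlated forecast errors, non-uniform $R/X$ ratios, unbalanced phases and nonlinear power flow.

## Appendix A. Proof of Theorem 1

We first recall some standard facts on grounded Laplacians. For $T\subseteq\mathcal V$, let $G^T$ be $(\hat L_{TT})^{-1}$ padded with zeros. (On $G$, the superscript always denotes a set.) This matrix is block diagonal over the components of $T$, is positive on each block, and is entrywise nondecreasing in $T$. For every $\psi\in\mathbb R^N$, extended by $\psi(0)=0$,

$$\psi(j)=(G^T\hat L\psi)(j)+\sum_b\pi_{jb}\,\psi(b),\qquad j\in T.\tag{9}$$

Here $b$ runs over the outside neighbours of the component of $j$, possibly including the PCC. The weights $\pi_{jb}$ are nonnegative, sum to one, and do not depend on $\psi$.

Now let $T=\mathcal V\setminus\mathcal M$. We have $(\Gamma_h)_{\mathcal M}=I$ and $(\hat L\Gamma_h)_T=0$. By (9), the remaining entries of $\Gamma_h$ are the weights $\pi_{jb}$. Therefore

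$$\Gamma_h\ge0,\qquad \Gamma_h\mathbf 1\le\mathbf 1,\qquad \hat X-\Gamma_h\hat X_{\mathcal M}=G^T.\tag{10}$$

*Statement 1.* Since $\mathcal C\subseteq\mathcal M$, (7) gives $\Gamma_h\hat B_{\mathcal M}=\hat B$, and so $E=\Gamma_hB_{\mathcal M}$. By (1), $\kappa_-\hat B_{\mathcal M}\le B_{\mathcal M}\le\kappa_+\hat B_{\mathcal M}$. Multiplying by $\Gamma_h\ge0$ proves the bounds on $E$.

By Lemma 1, it remains to check that $F$ is strongly monotone. In the first case $E$ is a positive multiple of $\hat B$, so the second term of $F$ is monotone. In the second case this term is $\sum_j\hat B_jg_j'(E_ju+V_j^\circ)$, which is nondecreasing.

In the third case $|E-\hat B|\le\delta\hat B$ entrywise, so $\|E-\hat B\|\le\delta\|\hat B\|$. Let $h=u-u'$, and let $q$ be the corresponding difference of $\nabla g$. Cocoercivity gives $q^TEh\ge\|q\|^2/L_g$. Hence

$$q^T\hat Bh\ge\frac{\|q\|^2}{L_g}-\delta\|\hat B\|\|h\|\|q\|\ge-\frac{\delta^2L_g\|\hat B\|^2}{4}\|h\|^2,$$

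and the strong convexity of $f$ dominates this term.

*Statement 2.* Join each metered bus to its nearest proper ancestor in $\mathcal M\cup\{0\}$. The resulting segments share no line, since two segments sharing a line would have an unmetered branching point. On each segment, multiply all $\hat x_\ell$ by the ratio of the true to the modelled total reactance. This ratio lies in $[\kappa_-,\kappa_+]$. On all other lines set $\tilde x_\ell=x_\ell$.

The path to any metered bus is a union of segments, and the branching point of two metered buses lies in $\mathcal M\cup\{0\}$. Thus $\tilde B_{\mathcal M}=B_{\mathcal M}$.

Column $c$ of $\tilde B$ increases by $\tilde x_\ell$ along each line of $\mathrm{path}(c)$, and is constant along all other lines. At an unmetered bus of this path, the two path lines have the same ratio $\tilde x_\ell/\hat x_\ell$. Hence $(\hat L\tilde B)_T=0$, and (9) gives $\tilde B=\Gamma_h\tilde B_{\mathcal M}=E$. For $\Phi=0$ and $n_t\equiv0$, we get $\hat V_t=\tilde Bu_t+\tilde X\tilde d$ with $\tilde d=\tilde X^{-1}V^\circ$.

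*Statement 3.* Let $\psi=(B-\hat B)u+(X-\hat X)d$. By (3) and (10), in steady state

$$\hat V-V=G^T(\bar d-d)+\Gamma_h\psi_{\mathcal M}-\psi .$$

The first term does not depend on $x$. Across line $\ell$, the function $\psi$ changes by $(x_\ell-\hat x_\ell)\phi_\ell$. Finally, $(\Gamma_h\psi_{\mathcal M})_j$ is an average of $\psi$ over the neighbours of the section of $j$, which gives the bound. ∎

## Appendix B. Proof of Theorem 2

Define $\vartheta(T)=\max_{j\in T}\sum_i(G^T_{ji}\sigma_i)^2$, with $\vartheta(\emptyset)=0$. By (10), $\theta_h(\mathcal M)=\vartheta(\mathcal V\setminus\mathcal M)$. This is the largest value of $\vartheta$ over the sections, and it cannot increase when sensors are added.

We use a greedy tree partition as in [15]. Comparing partitions with low-rank approximations is a familiar approach for Hardy operators on trees [16]. The comparison that we need is the following.

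**Lemma 2.** Let $n=m+1$. Let $T_1,\dots,T_n\subseteq\mathcal V$ be disjoint connected sets, called *cells*, with $\vartheta(T_\alpha)\ge\theta$ for all $\alpha$. Then $\theta\le4(1+\tau)\theta_k^*$ and $\theta\le(1+C\tau)\theta_k^*$.

Fix a target at least as large as the right side of (8). Start with $\mathcal M_0=\emptyset$, and visit every bus after its children. At bus $i$, let $T(i)$ consist of $i$ and the descendants that can be reached from it without entering $\mathcal M_0$. If $\vartheta(T(i))$ exceeds the target, add $i$ to $\mathcal M_0$ and record $T(i)$ as a cell.

The recorded cells are disjoint, since each is cut off from later ones by its own sensor. If there were $m+1$ of them, their smallest value of $\vartheta$ would contradict Lemma 2. Hence $|\mathcal M_0|\le m$. A final section with top bus $i$ equals the set $T(i)$ that was tested at $i$, so it meets the target. This proves (8), given Lemma 2. ∎

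### A. Proof of the First Bound in Lemma 2

We may assume $\theta>0$, and rescale $\sigma$ so that $\theta=1$. Let $W$ attain (4), and let $\Pi_W$ be the orthogonal projector onto it. Choose $j_\alpha\in T_\alpha$ attaining $\vartheta(T_\alpha)$. Applying (9) to the columns of $\hat X$, with $r_0=0$, gives

$$\xi_\alpha:=\big(G^{T_\alpha}_{j_\alpha i}\sigma_i\big)_i=r_{j_\alpha}-\sum_b\pi_{j_\alpha b}\,r_b,\qquad\|\xi_\alpha\|\ge1 .$$

Thus $\mathrm{dist}(\xi_\alpha,W)^2\le4\theta_k^*$. The vectors $a_\alpha=\xi_\alpha/\|\xi_\alpha\|$ are nonnegative and supported on their cells, so they are orthonormal. Therefore $\sum_\alpha\|\Pi_Wa_\alpha\|^2\le k$, and some cell has $\mathrm{dist}(\xi_\alpha,W)^2\ge1-k/n=1/(1+\tau)$. ∎

### B. Proof of the Second Bound in Lemma 2

The factor $4$ above allows the estimation errors at $j_\alpha$ and at the boundary of its cell to have opposite signs. We show that this cannot help in many cells at once, because a boundary error spreads to the other cells.

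Let $C_0=108\cdot160$ and $C=8C_0$. If $n<2C_0k$, then $4(1+\tau)=4n/(n-k)\le C\tau$, and the first bound suffices. So let $n\ge2C_0k$. With the normalization above, it is enough to prove

$$\theta_k^*\ge1-C_0k/n,\tag{11}$$

since $(1-C_0k/n)^{-1}\le1+2C_0k/n\le1+C\tau$.

*Step 1: a region with many cells and little measurement information.* Mark the buses $j_\alpha$, and let $n_0=n/(8k)$. Sweep from the leaves, and cut a bus whenever it and the uncut part hanging from it hold at least $n_0$ marks. At most $8k$ buses are cut. Adding their branching points and the PCC gives a set $D$ with $|D|\le16k$.

Each component of the feeder without $D$ has fewer than $n_0$ marks. It has one neighbour in $D$ above it. It has at most one below it, because $D$ is closed under branching points.

We now form sets $S$ as follows. Each component with two neighbours is a set by itself. There are at most $16k$ of these, since the lower neighbour determines the component. The other components are bundled greedily at their common neighbour into sets with fewer than $2n_0$ marks, so that at most one set per neighbour has fewer than $n_0$. This gives at most $8k+16k$ further sets. In total, at most $40k$ sets partition $\mathcal V\setminus D$.

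Since $\operatorname{tr}\Pi_W\le k$, fewer than $2k$ sets have $\operatorname{tr}(\Pi_W)_{SS}>1/2$. They contain fewer than $4kn_0=n/2$ cells. At most $16k\le n/4$ cells meet $D$, and every other cell lies in one set. Hence there is a set $S$ containing $p$ cells, where

$$p\ge\frac{n}{160k},\qquad \operatorname{tr}\Lambda\le\frac12,\qquad\Lambda:=(\Pi_W)_{SS}.$$

We call the one or two neighbours of $S$ its *terminals*. Together with $S$ they form a subtree $Z$. From now on we only use the cells in $S$.

*Step 2: load patterns that the measurements do not see.* Define

$$z_\alpha=(I-\Pi_W)_{\cdot S}\,(I-\Lambda)^{-1}(a_\alpha)_S,\qquad\psi_\alpha(j)=r_j^Tz_\alpha .$$

Then $z_\alpha\perp W$, and $z_\alpha$ agrees with $a_\alpha$ on $S$. Moreover, $z_\alpha^Tz_\beta=(a_\alpha)_S^T(I-\Lambda)^{-1}(a_\beta)_S$. So the Gram matrix of the $z_\alpha$ is $I+A$, with $A\succeq0$ and $\operatorname{tr}A\le2\operatorname{tr}\Lambda\le1$.

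For every bus $j$, every cell $\alpha$ and all coefficients $c_\beta$, (4) gives

$$\Big(\sum_\beta c_\beta\psi_\beta(j)\Big)^2\le\theta_k^*\,c^T(I+A)c\le\theta_k^*\Big((1+2A_{\alpha\alpha})c_\alpha^2+3\sum_{\beta\ne\alpha}c_\beta^2\Big).$$

At least $p/2$ cells have $A_{\alpha\alpha}\le2/p$, and we keep only these. Choosing $j=j_\alpha$, $c_\alpha=\psi_\alpha(j)/(1+2A_{\alpha\alpha})$ and $c_\beta=\psi_\beta(j)/3$, we obtain

$$\psi_\alpha(j_\alpha)^2+\frac13\sum_{\beta\ne\alpha}\psi_\beta(j_\alpha)^2\le\Big(1+\frac4p\Big)\theta_k^*=:1-s.\tag{12}$$

If $s\le0$, then $\theta_k^*\ge1-4/p$ and (11) holds. So assume $s>0$. Then $\gamma_\alpha:=1-\psi_\alpha(j_\alpha)>0$.

*Step 3: each deficit $\gamma_\alpha$ spreads to a terminal.* For $i\in S$ we have $(\hat L\psi_\alpha)(i)=\sigma_i(a_\alpha)_i$. This is nonnegative and not identically zero on $T_\alpha$, and it vanishes on $S\setminus T_\alpha$.

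Apply (9) to $\psi_\alpha$ with $T=T_\alpha$. Its first term is positive throughout the cell, and equals $\|\xi_\alpha\|\ge1$ at $j_\alpha$. Let $v$ be an outside neighbour of the cell with the smallest value of $\psi_\alpha$. It follows that $\psi_\alpha(v)\le-\gamma_\alpha$, and that $\psi_\alpha>\psi_\alpha(v)$ on the cell.

A bus of $S\setminus T_\alpha$ that has a neighbour with a strictly larger value also has one with a strictly smaller value. Starting at $v$, we can therefore follow strictly decreasing values until we reach a terminal. We call this the *exit path* of the cell. It avoids the cell, and $\psi_\alpha\le-\gamma_\alpha$ along it.

*Step 4: ordering the cells.* The *trunk* is the path between the terminals, or the single terminal if there is only one. Classify the cells by the terminal that their exit path reaches, and by whether they meet the trunk. One class has $n'\ge p/8$ cells. Let $b$ be its terminal.

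Root $Z$ at $b$ and traverse it depth first, always taking a child on the trunk last. Number the cells of the class $1,\dots,n'$ in the order in which they are first entered. We claim that

$$\psi_\beta(j_\alpha)\le-\gamma_\beta\qquad\text{for }\alpha<\beta.\tag{13}$$

Consider the branches of $Z$ that hang from the exit path of $T_\beta$. One branch, $Y$, begins at the top bus of $T_\beta$. At most one other branch, $Y'$, contains the second terminal. Every remaining branch lies in $S\setminus T_\beta$ and is joined to the rest of the feeder by one line. On such a branch $\hat L\psi_\beta=0$, so $\psi_\beta$ equals its value at the point of attachment. Hence $\psi_\beta\le-\gamma_\beta$ on $Z\setminus(Y\cup Y')$.

The traversal enters $Y'$ after $Y$, so the top bus of $T_\alpha$ lies in neither. Since $T_\alpha$ is connected, it can meet one of these branches only by containing the first bus of that branch. For $Y$ this is impossible, because the cells are disjoint. The first bus of $Y'$ lies on the trunk. But if $Y'$ exists, then $T_\beta$ misses the trunk, and so does $T_\alpha$, which is in the same class. This proves (13).

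*Step 5: the deficits accumulate.* Let $s_\alpha=s+\frac13\sum_{\beta=\alpha+1}^{n'}\gamma_\beta^2$. By (12) and (13),

$$s_\alpha\le1-(1-\gamma_\alpha)^2\le\min\{1,2\gamma_\alpha\}.$$

Therefore $s_{\alpha-1}=s_\alpha+\gamma_\alpha^2/3\ge s_\alpha+s_\alpha^2/12$, and

$$\frac1{s_{\alpha-1}}\le\frac1{s_\alpha}-\frac1{12+s_\alpha}\le\frac1{s_\alpha}-\frac1{13}.$$

Since $s_{n'}=s$ and $s_1\le1$, summing gives $1/s\ge1+(n'-1)/13\ge p/104$. Finally, (12) yields

$$\theta_k^*=\frac{1-s}{1+4/p}\ge1-\frac{108}{p}\ge1-\frac{C_0k}{n},$$

which is (11). ∎

## Appendix C. Proof of Theorem 3

The feeder consists of blocks attached to the PCC. Each block has a chain of lines with reactance $\zeta$, with an inverter at its last bus and $\sigma_i=0$ along it. Loaded leaves hang from the chains, $n=m+1$ in total. The line to leaf $j$ has reactance $1/\sigma_j$. We will let $\zeta\to0$.

The random part of the voltage at leaf $j$ is its normalized forecast error $(d_j-\bar d_j)/\sigma_j$, plus a term of order $\zeta$. On the chains it is of order $\zeta$.

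*Estimators with margin $\delta$.* Some loaded leaf $j$ is unmetered. Let $i$ be its parent, and let $c$ be the inverter of its block. Multiply the reactances on $\mathrm{path}(i)$ by $1\pm\delta$. Column $c$ of $B-\hat B$ is then $\pm\delta\hat X_{\cdot i}$, so

$$0\le E_{jc}=\hat X_{ii}\pm\delta\,(\Gamma\hat X_{\mathcal Mi})_j .$$

As $j$ is unmetered, $\hat X_{\mathcal Mj}=\hat X_{\mathcal Mi}$. Thus $|(\Gamma\hat X_{\mathcal Mj})_j|\le\hat X_{ii}/\delta$. The forecast error at $j$ alone contributes

$$\sigma_j^2\big(\hat X_{jj}-(\Gamma\hat X_{\mathcal Mj})_j\big)^2\ge1-O(\zeta/\delta)$$

to the error variance at $j$, uniformly in $\mathcal M$ and $\Gamma$. It remains to choose the blocks so that $\theta$ has a positive limit, with $\lim_{\zeta\to0}1/\theta>1+\tau/2$.

*Case $n\ge2k$.* Use $k$ blocks whose chains are single metered buses. Distribute the leaves as evenly as possible, with $\sigma_j=1$. In a block with $s$ leaves the sensor reveals the sum of their errors, so each has conditional variance $1-1/s$. Hence

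$$\lim_{\zeta\to0}\frac1\theta=1+\frac1{\lceil n/k\rceil-1}>1+\frac kn\ge1+\frac\tau2 .$$

*Case $n<2k$.* Now $\tau>1$. Distribute the leaves as evenly as possible over $n-k$ blocks. The smallest block has $\lfloor1+\tau\rfloor\ge2$ leaves.

A block with $s$ leaves has a chain of $2s-1$ buses. Its $i$-th leaf hangs from chain bus $2i-1$, with $\sigma=2$ for $i<s$ and $\sigma=1$ for $i=s$. The $s-1$ even chain buses are metered, which uses $k$ sensors in total.

Let $\phi_i$ be the sum of the forecast errors of leaves $i,\dots,s$. The residual at chain bus $2i$ exceeds that at bus $2i-2$ by $\zeta(\phi_i+\phi_{i+1})$. So the sensors leave exactly one direction undetermined, namely $\phi_i=(-1)^{s-i}$. In this direction all normalized errors equal $\pm1$. Each of them therefore has conditional variance $1/s$, and

$$\lim_{\zeta\to0}\frac1\theta=1+\lfloor\tau\rfloor>1+\frac\tau2 .$$

In both cases a sufficiently small $\zeta$ proves the theorem. ∎

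## Appendix D. Proof of Lemma 1

*Statement 1.* A continuous, strongly monotone $F$ has exactly one $u^\circ\in\mathcal F$ with $F(u^\circ)^T(u-u^\circ)\ge0$ for all $u\in\mathcal F$ [17]. At an unperturbed equilibrium, (6) gives $w=\Phi w$, so $w=0$. Then (2) is stationary exactly at $u^\circ$.

Let $\mu$ be the monotonicity constant, $h_t=u_t-u^\circ$ and $\Delta_t=u_{t+1}-u_t$. The search direction in (2) differs from $F(u_{t+1})$ by at most $c_1(\|\Delta_t\|+\|w_t\|)$, for a constant $c_1$ independent of $\epsilon$. Therefore

$$\begin{aligned}\|h_{t+1}\|^2-\|h_t\|^2+\|\Delta_t\|^2&=2\Delta_t^Th_{t+1}\\&\overset{a)}{\le}-2\epsilon\mu\|h_{t+1}\|^2+2\epsilon c_1(\|\Delta_t\|+\|w_t\|)\|h_{t+1}\|\\&\overset{b)}{\le}-\epsilon\mu\|h_{t+1}\|^2+\epsilon c_2(\|\Delta_t\|^2+\|w_t\|^2).\end{aligned}$$

Step a) combines the variational inequality of the projection with $F(u_{t+1})^Th_{t+1}\ge\mu\|h_{t+1}\|^2$. Step b) is Young's inequality, with $c_2=2c_1^2/\mu$.

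Let $Q\succ0$ solve $Q-\Phi^TQ\Phi=2I$. By (6) and Young's inequality, there is $c_3$, independent of $\epsilon$, such that

$$w_{t+1}^TQw_{t+1}\le w_t^TQw_t-\|w_t\|^2+c_3\big(\|\Delta_t\|^2+\|n_{t+1}\|^2\big).$$

Set $\mathcal W_t=(1+\epsilon\mu)\|h_t\|^2+2\epsilon c_2\,w_t^TQw_t$. If $\epsilon c_2(1+2c_3)\le1$, the terms in $\Delta_t$ can be dropped, and

$$\mathcal W_{t+1}\le\mathcal W_t-\epsilon\mu\|h_t\|^2-\epsilon c_2\|w_t\|^2+2\epsilon c_2c_3\|n_{t+1}\|^2 .$$

The two negative terms remove a fixed fraction of $\mathcal W_t$. Iterating proves the claim.

*Statement 2.* Choose a profile $V^\circ$ with $V_j^\circ=V_{\min}$ and all other entries strictly within the limits. Set $d=X^{-1}V^\circ$ and $\bar d=\hat X^{-1}V^\circ$. At $u=0$ the residual vanishes and $\hat V=V=V^\circ$. This point has zero cost, so it is the true optimum and an equilibrium.

For $\lambda\ge1$, define

$$\begin{aligned}w(\lambda)&=-(\lambda-1)(\lambda I-\Phi)^{-1}\Phi\,(E-\hat B)_{\cdot c},\\ \chi(\lambda)&=\lambda-1+\epsilon\big[1+\rho\hat B_{jc}\big(E_{jc}+w_j(\lambda)\big)\big].\end{aligned}$$

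The function $w$ is continuous and bounded, and $w(1)=0$. Hence $\chi(1)<0$, and $\chi$ has a root $\lambda>1$. At this root $E_{jc}+w_j(\lambda)<0$.

Consider $(u_t)_c=s\lambda^t$ and $w_t=s\lambda^tw(\lambda)$, with $s>0$. While this sequence stays in a fixed small neighbourhood of the equilibrium, the estimate violates only the lower limit at bus $j$. There it solves (2) and (6) with $n_t\equiv0$. It leaves the neighbourhood however small $s$ is, so the equilibrium is unstable. ∎
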